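# A Short Proof of the Analytical Theory of Curriculum Learning in Teacher-Student Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner trained in stages can profit from the order of its data if each stage remembers the previous one. Saglietti, Sarao Mannelli and Saxe quantified this effect in a sparse teacher-student model, obtaining a replica formula for logistic regression with an elastic coupling between stages. Rigorous approaches to such formulae usually rely on Gaussian comparison, message passing, leave-one-out expansions or interpolation. We give a short proof that uses none of these. The optimality conditions form a single equation driven by an antisymmetric matrix. Gaussian integration by parts identifies the law of each unknown, and the Cauchy–Schwarz inequality shows that the resulting scalar system has only one solution. This yields the overlaps, the test accuracy and the free entropy for any fixed number of stages and any finite mixture of difficulties. Existence and uniqueness of the replica saddle point are part of the conclusion.

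## 1 Introduction

Ordering examples from easy to hard is a familiar teaching device, and a long-standing proposal for training neural networks [1]. Saglietti, Sarao Mannelli and Saxe [2] analysed it in a model where the difficulty of an example is the variance of its irrelevant features. Their conclusions rest on exact high-dimensional descriptions of online learning and of batch learning.

The online description is a law of large numbers. The batch description is harder, because the minimiser depends on every sample it is evaluated on. In [2] it comes from a double replica computation, which is not rigorous. How much machinery does a proof need?

We show that differentiating the optimality conditions is nearly enough. The source has no numbered theorems, so we take its batch formula as the main theorem and state it as Theorem 2, with the extensions to several slices and several stages given there. For completeness we also prove the online description, Theorem 1, by the standard argument.

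**Further related work.** The usual tool for convex learning problems is the convex Gaussian min-max theorem (CGMT) [3]. Dhifallah and Lu [4] applied it to elastically coupled perceptrons with isotropic inputs. Versions allowing several input covariances appear in [5, 6]. Other routes use approximate message passing [7], leave-one-out expansions [8] and, recently, an interpolation with frozen order parameters [9]. Karpel et al. [10] characterise multi-stage logistic regression with isotropic inputs, assuming that the scalar equations have a unique solution.

Our ingredients have clear precedents. Identifying a local field through the second-order Stein identity, as in Lemma 3, is an idea of Bellec, Zhang and Shen [11, 12, 13]. Lemma 4 is a direct form of the convexity behind the Hilbert-space treatments of fixed-point equations in [14, 15, 16]. Writing saddle-point conditions as a monotone equation is classical [17]. Our contribution is to combine these in one antisymmetric system, where they prove the whole formula with no auxiliary problem.

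## 2 Model definition and overview of the proof

Of the $N$ input coordinates, $\rho N+o(N)$ are relevant, with $0<\rho<1$. The teacher $W_T$ is supported on them, and $T=|W_T|^2/N\to\rho$. This holds almost surely for a teacher with standard Gaussian non-zero entries, on which we condition.

An input $x$ of difficulty $\Delta\ge0$ has independent coordinates, $\mathcal N(0,1)$ if relevant and $\mathcal N(0,\Delta)$ otherwise. Its label is $y=\operatorname{sign}(W_T\cdot x)$. Samples are independent given their difficulties. A student $W=(W_r,W_i)$ has overlaps

$$R=W\cdot W_T/N,\qquad Q_r=|W_r|^2/N,\qquad Q_i=|W_i|^2/N .$$

A centred Gaussian pair with correlation $\varrho$ has mean product of signs $\frac2\pi\arcsin\varrho$. The test accuracy at difficulty $\Delta$ is therefore

$$\mathcal A=\frac12+\frac1\pi\arcsin\frac{R}{\sqrt{T(Q_r+\Delta Q_i)}},\tag{1}$$

and it remains to find the limits of the overlaps.

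In the batch case we treat the weights and the loss derivatives of the samples as unknowns of the same kind. Together they solve $v=p(Jv)$, where $p$ is increasing in each coordinate and $J$ is antisymmetric. The proof has three steps.

1. Antisymmetry makes $v$ a stable function of the data, so empirical averages concentrate.
2. Each field $(Jv)_k$ is a Gaussian variable plus a term linear in $v_k$, apart from the teacher's contribution. Every subsequential limit therefore solves a scalar system.
3. Monotonicity of $p$ forces any two solutions of that system to coincide.

## 3 Online dynamics in the high-dimensional limit

Let $\sigma(z)=\operatorname{erf}(z/\sqrt2)$. Each sample is used once, in the update

$$W\leftarrow\Big(1-\frac\gamma N\Big)W+\frac{\eta}{\sqrt N}\,\psi\,x,\qquad \psi=\sigma'(z)\big(y-\sigma(z)\big),\qquad z=\frac{W\cdot x}{\sqrt N}.$$

The weight decay is scaled so that its effect over $N$ steps is of order one. With $Q=Q_r+\Delta Q_i$, define

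$$L(R,Q,T)=\frac12+\frac1\pi\arcsin\frac{Q}{1+Q}-\frac2\pi\arcsin\frac{R}{\sqrt{T(1+Q)}},$$

$$B=\frac{4}{\pi\sqrt{1+2Q}}\;L\Big(\frac R{1+2Q},\frac Q{1+2Q},T-\frac{2R^2}{1+2Q}\Big).$$

For $\theta=(R,Q_r,Q_i)$ and $T=\rho$, set

$$F_\Delta(\theta)=\begin{pmatrix}-\gamma R-\eta\,(\rho\,\partial_RL+2R\,\partial_QL)\\ -2\gamma Q_r-2\eta\,(R\,\partial_RL+2Q_r\,\partial_QL)+\eta^2\rho B\\ -2\gamma Q_i-4\eta\Delta Q_i\,\partial_QL+\eta^2(1-\rho)\Delta B\end{pmatrix}.$$

**Theorem 1.** *Suppose that the initial overlaps converge in probability to $\theta(0)$. Let the difficulties take values $\Delta_1,\dots,\Delta_S$ and be scheduled in advance. Suppose that the number equal to $\Delta_s$ among the first $tN$, divided by $N$, converges in probability to $\int_0^t\pi_s$, with $\pi_s$ piecewise constant. Then the overlaps after $\lfloor tN\rfloor$ steps converge in probability, uniformly on bounded time intervals, to the solution of*

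$$\dot\theta=\sum_s\pi_s(t)F_{\Delta_s}(\theta).$$

This covers curriculum, anti-curriculum and shuffled orderings. Expanding the derivatives gives the updates of [2], except that two square roots printed there with $+R^2$ should contain $-R^2$. The proof is in Appendix A.

## 4 Batch learning with elastic coupling

Training now proceeds in a fixed number of stages, each with fresh data. A stage contains slices $s=1,\dots,S$. Slice $s$ has $\alpha_sN+o(N)$ samples of difficulty $\Delta_s\ge0$, with $\alpha_s>0$.

Let $\tilde W$ be the output of the previous stage, with $\tilde W=0$ at the start. The student minimises the logistic loss plus $\frac\gamma2|W|^2+\frac\kappa2|W-\tilde W|^2$. Here $\gamma,\kappa\ge0$ and $\lambda:=\gamma+\kappa>0$. The coupling $\kappa$ is called $\gamma_{12}$ in [2], and all parameters may change between stages. Dropping the constant $\frac\kappa2|\tilde W|^2$, as the final formula of [2] does, the objective is

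$$\mathcal L(W)=\sum_{\mu=1}^M\ell\Big(\frac{y^\mu\,W\cdot x^\mu}{\sqrt N}\Big)+\frac\lambda2|W|^2-\kappa\,W\cdot\tilde W,\qquad \ell(z)=\log(1+e^{-z}).$$

The zero-temperature free entropy is $-\min\mathcal L/N$.

Let $\tilde R,\tilde Q_r,\tilde Q_i$ be the limiting overlaps of $\tilde W$. The replica potential is a function of $R,\hat R$ and of $Q_b,\delta Q_b,\hat Q_b,\delta\hat Q_b$ for $b\in\{r,i\}$:

$$\Phi=-\hat RR-\frac12\sum_{b=r,i}\big(\hat Q_b\,\delta Q_b-\delta\hat Q_b\,Q_b\big)+g_S+\sum_s\alpha_s\,g_E(\Delta_s).\tag{2}$$

Its entropic and energetic terms are

$$g_S=\frac{\rho\hat R^2+2\kappa\hat R\tilde R+\kappa^2\tilde Q_r+\rho\hat Q_r}{2(\lambda+\delta\hat Q_r)}+\frac{\kappa^2\tilde Q_i+(1-\rho)\hat Q_i}{2(\lambda+\delta\hat Q_i)},$$

$$g_E(\Delta_s)=-\mathbb E\min_z\Big[\ell(z)+\frac{(z-m|\xi|-\tau_sZ)^2}{2c_s}\Big].$$

Here $\xi,Z$ are independent standard Gaussians, and

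$$m=R/\sqrt\rho,\qquad \tau_s^2=Q_r-m^2+\Delta_sQ_i,\qquad c_s=\delta Q_r+\Delta_s\,\delta Q_i.\tag{3}$$

The domain of $\Phi$ is the open set where every $\tau_s^2$, $c_s$ and $\lambda+\delta\hat Q_b$ is positive. This is the potential of [2, Appendix B], with the previous stage expressed through its overlaps instead of its conjugate parameters.

**Theorem 2.** *At every stage, $\Phi$ has exactly one stationary point. As $N\to\infty$:*

- *the overlaps of the minimiser of $\mathcal L$ converge in probability to the coordinates $(R,Q_r,Q_i)$ of that point;*
- *$-\min\mathcal L/N$ converges, in probability and in mean, to the value of $\Phi$ there;*
- *the test accuracy at any difficulty converges in probability to (1), evaluated there with $T=\rho$.*

Two stages of one slice each give curriculum or anti-curriculum learning. One stage of two slices gives the shuffled baseline. The proof is in Appendix B.

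## 5 Connection with other rigorous approaches

A CGMT proof first establishes a comparison inequality, in a multi-block form when difficulties are mixed. It then restricts to compact sets, reduces an auxiliary min-max problem to scalars, and passes from optimal values back to optimisers. A message-passing proof needs a state evolution theorem and convergence of the iteration to the minimiser. A leave-one-out proof constructs and controls approximate minimisers for a deleted sample and for a deleted feature. Here we study only the true minimiser, and one computation handles samples and features together.

The argument closest in its tools is that of Bosch [9], which also combines a deterministic stability bound with the Poincaré inequality and integration by parts. It constructs a fixed point first, then transports correlations and responses along an interpolation path by a Grönwall estimate. We need neither the construction nor the path: existence follows by taking a subsequence, and uniqueness by Cauchy–Schwarz.

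Those methods offer things that ours does not, including non-smooth penalties, matrix-valued unknowns and, in [9], convergence rates.

## 6 Conclusions

The batch formula of [2] follows from the antisymmetric structure of the optimality conditions and basic Gaussian calculus. Sparsity and the difficulty levels enter only through a table of variances, and the preceding stage only through three numbers. The saddle point used to compare curricula is unique, so those comparisons involve no choice of branch.

## References

[1] Y. Bengio, J. Louradour, R. Collobert and J. Weston. Curriculum learning. *ICML*, 2009.

[2] L. Saglietti, S. Sarao Mannelli and A. Saxe. An analytical theory of curriculum learning in teacher-student networks. arXiv:2106.08068.

[3] C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error analysis of regularized M-estimators in high-dimensions. arXiv:1601.06233.

[4] O. Dhifallah and Y. M. Lu. Phase transitions in transfer learning for high-dimensional perceptrons. arXiv:2101.01918.

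[5] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma and B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.

[6] R. Ghane, V. Malik and B. Hassibi. A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.

[7] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala and L. Zdeborová. Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. arXiv:2106.03791.

[8] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields* 170, 2018.

[9] D. Bosch. A frozen Gaussian comparison for high-dimensional training dynamics. arXiv:2612.20275.

[10] G. Karpel, I. Evron, R. Meir and D. Soudry. Continual classification beyond the kernel regime: harnessing the sparsity bias of L2 regularization in diagonal linear networks. arXiv:2611.06759.

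[11] P. C. Bellec and C.-H. Zhang. De-biasing convex regularized estimators and interval estimation in linear models. arXiv:1912.11943.

[12] P. C. Bellec and Y. Shen. Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. arXiv:2107.05143.

[13] P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

[14] A. Montanari, F. Ruan, Y. Sohn and J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544.

[15] P. C. Bellec and T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

[16] M. Celentano, C. Cheng, A. Pananjady and K. A. Verchand. State evolution beyond first-order methods I. arXiv:2507.19611.

[17] R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. *Proc. Sympos. Pure Math.* 18, 1970.

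[18] D. Saad and S. A. Solla. Exact solution for on-line learning in multilayer neural networks. *Phys. Rev. Lett.* 74, 1995.

[19] S. Goldt, M. Advani, A. Saxe, F. Krzakala and L. Zdeborová. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. *NeurIPS*, 2019.

[20] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.

---

# Supplemental Material

## A Proof of the online dynamics

We use the standard drift and martingale argument [18, 19]. It is not needed in Appendix B.

**Drift.** We have $\sigma(z)=\mathbb E_\zeta\operatorname{sign}(z+\zeta)$ for a standard Gaussian $\zeta$. The arcsine identity of Section 2 then gives $\frac12\mathbb E(y-\sigma(z))^2=L(R,Q,T)$. Differentiating in $W$, with $\Sigma$ the input covariance,

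$$\mathbb E[\psi x]/\sqrt N=-(\partial_RL\,W_T+2\,\partial_QL\,\Sigma W)/N .$$

Next, $\sigma'(z)^2=\frac2\pi e^{-z^2}$. The weight $e^{-z^2}$ has mean $(1+2Q)^{-1/2}$, and tilting by it changes the covariance parameters $(R,Q,T)$ into the three arguments displayed in $B$. Hence $\mathbb E\psi^2=B$.

Let $\theta^k$ be the overlaps after $k$ steps, and $\Delta^k$ the next difficulty. The variable $\psi$ is bounded, while $|x_r|^2/N\to\rho$ and $|x_i|^2/N\to(1-\rho)\Delta$ in $L^2$. Expanding the overlaps after one update shows that $N(\theta^{k+1}-\theta^k)$ has conditional mean $F_{\Delta^k}(\theta^k)+o(1)$ and bounded conditional second moment, uniformly for bounded $\theta^k$.

**Convergence.** Each $F_\Delta$ is smooth near the set $\{R^2\le\rho Q_r,\ Q_i\ge0\}$ and grows at most linearly on it. The set is invariant. Indeed $B>0$, and along $F_\Delta$ each of $\rho Q_r-R^2$ and $Q_i$ has derivative equal to a multiple of itself plus a non-negative multiple of $B$. So $\theta(t)$ exists for all $t\ge0$.

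Fix a time horizon, and stop the process when it leaves a small tube around $\theta(t)$ on which the drifts are Lipschitz. By Doob's inequality, the martingale part of the stopped process is uniformly $O(N^{-1/2})$ in $L^2$. By the assumption on frequencies, $N^{-1}\sum_{j<tN}F_{\Delta^j}(\theta(j/N))\to\theta(t)-\theta(0)$ uniformly, in probability. Up to the stopping time we therefore have

$$|\theta^k-\theta(k/N)|\le o_{\mathbb P}(1)+\frac CN\sum_{j<k}|\theta^j-\theta(j/N)| .$$

Grönwall's inequality makes the error uniformly $o_{\mathbb P}(1)$. In particular, the process stays in the tube with probability tending to one. ∎

## B Proof of the batch formula

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $C$ for constants independent of $N$. Besides Gaussian integration by parts, we use two textbook facts.

- **Poincaré inequality** [20, Theorem 3.20]. For a standard Gaussian vector $g$ and a locally Lipschitz, square-integrable function $\varphi$, $\operatorname{Var}\varphi(g)\le\mathbb E|\nabla\varphi(g)|^2$.
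- **Norm of a Gaussian matrix** [21, Theorem 4.4.5]. An $n\times n'$ standard Gaussian matrix has norm larger than $C(\sqrt n+\sqrt{n'}+t)$ with probability at most $2e^{-t^2}$.

The following consequence is known [22, 11]. We include its proof.

**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R^n$ be $C^2$, with derivatives of polynomial growth, and let $\bar f=\mathbb Ef(g)$. Then*

$$\mathbb E|f-\bar f|^2\le\mathbb E\|\nabla f\|_F^2,\qquad \mathbb E\big(g\cdot(f-\bar f)-\operatorname{div}f\big)^2\le2\,\mathbb E\|\nabla f\|_F^2 .$$

*Proof.* The first bound is Poincaré's inequality in each coordinate. For the second, assume $\bar f=0$ and put $\partial^*f=g\cdot f-\operatorname{div}f$. Integration by parts gives $\mathbb E[\varphi\,\partial^*f]=\mathbb E[f\cdot\nabla\varphi]$, and $\partial_j\partial^*f=f_j+\partial^*\partial_jf$. Using the former identity twice,

$$\mathbb E(\partial^*f)^2=\mathbb E|f|^2+\sum_{j,l}\mathbb E[\partial_lf_j\,\partial_jf_l]\le2\,\mathbb E\|\nabla f\|_F^2.\qquad∎$$

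### B.1 The optimality conditions

We argue by induction on the stage. The current data are independent of $\tilde W$. By conditioning, it suffices to treat an arbitrary deterministic sequence $\tilde W$ whose overlaps converge to $(\tilde R,\tilde Q_r,\tilde Q_i)$.

Choose an orthonormal basis adapted to the relevant and irrelevant subspaces, with first vector $e_0=W_T/|W_T|$. Choose the other vectors so that $\tilde W$ has equal non-negative coordinates on the remaining relevant directions, and likewise on the irrelevant ones. Then $\tilde W_0/\sqrt N\to\tilde m:=\tilde R/\sqrt\rho$, and the two common coordinates tend to

$$\tilde w_r=\sqrt{(\tilde Q_r-\tilde m^2)/\rho},\qquad \tilde w_i=\sqrt{\tilde Q_i/(1-\rho)} .$$

Let $A$ have rows $y^\mu x^\mu/\sqrt N$, and let $W$ be the minimiser of the strongly convex function $\mathcal L$. With $u=\ell'(AW)$, stationarity reads $\lambda W=\kappa\tilde W-A^\top u$. Equivalently,

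$$v_k=p_k(h_k),\qquad h=Jv,\qquad v=\begin{pmatrix}W\\u\end{pmatrix},\qquad J=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},\tag{4}$$

where $p_k(t)=(t+\kappa\tilde W_k)/\lambda$ for a weight and $p_k=\ell'$ for a sample. In both cases $0<p_k'\le C$ and $|p_k''|\le C$.

Call the indices $k$ *sites*. Every site other than $0$ has a *type*: $r$ or $i$ for a weight, and $s$ for a sample in slice $s$. Type $a$ has $\nu_aN+o(N)$ sites, where $\nu_r=\rho$, $\nu_i=1-\rho$ and $\nu_s=\alpha_s$. Define the symmetric array

$$V_{sr}=V_{rs}=1,\qquad V_{si}=V_{is}=\Delta_s,\qquad V_{ab}=0\ \text{otherwise}.$$

The label $y^\mu$ is the sign of $\xi_\mu=x^\mu\cdot e_0$, so multiplying by it leaves the other coordinates Gaussian and independent of $\xi_\mu$. The entries of $J$ are thus independent up to antisymmetry. We have $J_{\mu0}=|\xi_\mu|/\sqrt N$ for a sample $\mu$, and $J_{kj}\sim\mathcal N(0,V_{ab}/N)$ for sites of types $a,b$. Sites of the same type are exchangeable. We write $\langle\cdot\rangle_a$ for the average over them, and $m_N=W_0/\sqrt N$.

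### B.2 Concentration of the order parameters

Put $P=\operatorname{diag}(p_k'(h_k))$ and $\Gamma=(P^{-1}-J)^{-1}$.

**Lemma 2.** *For all data, $|v|\le C\sqrt N$, $\|\Gamma\|\le C$ and $\Gamma_{kk}\ge0$. The vector $v$ is a smooth function of $A$, with*

$$dv=\Gamma\,(dJ)\,v.\tag{5}$$

*The variables $m_N$, $\langle v_k\rangle_a$, $\langle v_k^2\rangle_a$, $\langle\Gamma_{kk}\rangle_a$ and $\langle\ell(h_k)\rangle_s$ have variance $O(1/N)$.*

*Proof.* The bound on $v$ follows from $|u_\mu|\le1$, $\ell\ge0$ and $\mathcal L(W)\le\mathcal L(0)=M\log2$. Antisymmetry gives

$$z^\top(P^{-1}-J)z=z^\top P^{-1}z\ge|z|^2/C .$$

Hence $\Gamma$ exists, has norm at most $C$, and has a non-negative quadratic form. The implicit function theorem applied to (4) gives smoothness and (5).

Let $G$ collect the standard Gaussians underlying $J$, including the $\xi_\mu$, and let $K=1+\|J\|$. Since $\|dJ\|_F\le C|dG|/\sqrt N$, we get $|dv|\le C|dG|$ and $|dh|\le CK|dG|$. From $\Gamma P^{-1}=I+\Gamma J$ and $P^{-1}\Gamma=I+J\Gamma$,

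$$d\Gamma=(I+\Gamma J)\,dP\,(I+J\Gamma)+\Gamma\,dJ\,\Gamma .$$

As $\|dP\|_F\le C|dh|$, this gives $\|d\Gamma\|_F\le CK^3|dG|$. By Cauchy–Schwarz, each listed variable has gradient at most $CK^3/\sqrt N$. The Gaussian norm bound gives $\mathbb EK^6\le C$, and Poincaré's inequality concludes. ∎

Every subsequence therefore has a further subsequence along which

$$m_N\to m,\qquad\langle v_k^2\rangle_a\to q_a,\qquad\langle\Gamma_{kk}\rangle_a\to\chi_a\ge0$$

in $L^2$, with deterministic limits. Fix one, and set

$$\tau_a=\Big(\sum_bV_{ab}\nu_bq_b\Big)^{1/2},\qquad c_a=\sum_bV_{ab}\nu_b\chi_b .$$

### B.3 The local fields

In this subsection $o(1)$ denotes a random variable tending to zero in $L^2$. Let $Y_k=|\xi_k|$ for a sample and $Y_k=0$ for a weight.

**Lemma 3.** *For a site $k$ of type $a$ there is a standard Gaussian $Z$, independent of $Y_k$, such that*

$$h_k=mY_k+\tau_aZ-c_av_k+o(1),\qquad \mathbb E[Zv_k]\to\tau_a\chi_a .$$

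*Proof.* Let $D$ be diagonal, with $D_{00}=0$ and $D_{jj}=\sqrt{V_{ab}/N}$ for $j$ of type $b$. For $j\ne0$ write $J_{kj}=-J_{jk}=D_{jj}g_j$, with $g$ a standard Gaussian vector (coordinates with $D_{jj}=0$ are dummies). Put $f=Dv$. Then

$$h_k=m_NY_k+g\cdot f,\qquad |f|=\tau_a+o(1),\qquad \operatorname{tr}(D^2\Gamma)=c_a+o(1).$$

Moreover $|m_N|$, $|f|$, $\|D\|_F$ and $\sqrt N\|D\|$ are bounded by $C$. By (5), the Jacobian of $v$ with respect to $g$ is

$$\nabla v=\Gamma\,(e_kf^\top-v_kD).\tag{6}$$

Since $\nabla f=D\nabla v$, it follows that

$$\|\nabla f\|_F\le\frac{C(1+|v_k|)}{\sqrt N},\qquad \operatorname{div}f=-v_k\operatorname{tr}(D^2\Gamma)+O(N^{-1/2}).$$

By exchangeability, $v_k^2$ may be replaced by $\langle v_j^2\rangle_a\le C$ in both $\mathbb Ev_k^2$ and $\mathbb E[v_k^2(\operatorname{tr}(D^2\Gamma)-c_a)^2]$. Hence $\|\nabla f\|_F=o(1)$ and $\operatorname{div}f=-c_av_k+o(1)$.

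Apply Lemma 1 in $g$, conditionally on everything else. Its growth condition holds by (6) and the derivative bounds in the proof of Lemma 2. With $\bar f=\mathbb E_gf$, we obtain

$$f=\bar f+o(1),\qquad g\cdot f=g\cdot\bar f-c_av_k+o(1).$$

Write $\bar f=|\bar f|\,\omega$ with $\omega$ a unit vector not depending on $g$, and set $Z=g\cdot\omega$. This is a standard Gaussian independent of $(\bar f,Y_k)$. Since $|\bar f|=\tau_a+o(1)$ and $(m_N-m)Y_k=o(1)$, the first claim follows.

For the second, integrate by parts using (6):

$$\mathbb E[Zv_k]=\mathbb E\big[\Gamma_{kk}\,f\cdot\omega-v_k\,e_k^\top\Gamma D\omega\big]\to\tau_a\chi_a .$$

Here we used $f\cdot\omega=\tau_a+o(1)$ and $\mathbb E\Gamma_{kk}\to\chi_a$. ∎

We can now read off the scalar system. Let $p_s=\ell'$ and $Y_s=|\xi|$. For $b=r,i$, let $p_b(t)=(t+\kappa\tilde w_b)/\lambda$ and $Y_b=0$. Since $c_a\ge0$, the equation $X=p_a(t-c_aX)$ has a unique solution $X=\phi_a(t)$, and $0<\phi_a'\le C$. Define

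$$X_a=\phi_a(mY_a+\tau_aZ),\qquad H_a=mY_a+\tau_aZ-c_aX_a,\qquad\text{so that }X_a=p_a(H_a).\tag{7}$$

Lemma 3 and (4) give $v_k=\phi_a(mY_k+\tau_aZ+o(1))$. Thus $(v_k,h_k)=(X_a,H_a)+o(1)$ when $Y_a$ is realised as $Y_k$, and in particular $q_a=\mathbb EX_a^2$. At site $0$, equation (4) reads

$$\lambda m_N=\kappa\tilde W_0/\sqrt N-N^{-1}\sum_\mu|\xi_\mu|u_\mu .$$

Taking expectations, we conclude that the limits solve

$$\begin{aligned}\tau_a^2&=\sum_bV_{ab}\nu_b\,\mathbb EX_b^2,&\qquad c_a&=\sum_bV_{ab}\nu_b\,\chi_b,\\ \tau_a\chi_a&=\mathbb E[ZX_a],&\qquad \lambda m&=\kappa\tilde m-\sum_a\nu_a\,\mathbb E[Y_aX_a].\end{aligned}\tag{8}$$

In particular, (7)–(8) has a solution with all $\tau_a,\chi_a\ge0$.

### B.4 Uniqueness of the fixed point

**Lemma 4.** *Any two solutions of (7)–(8) with all $\tau_a,\chi_a\ge0$ have the same $m$, $X_a$ and $H_a$.*

*Proof.* Build both solutions from the same $(\xi,Z)$, and mark the second with primes. By the symmetry of $V$ and Cauchy–Schwarz,

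$$\sum_a\nu_ac_a\,\mathbb E[X_a(X_a-X_a')]=\sum_b\nu_b\chi_b\sum_aV_{ba}\nu_a\,\mathbb E[X_a^2-X_aX_a']\ \ge\ \sum_b\nu_b\chi_b\,\tau_b(\tau_b-\tau_b').$$

Add the same inequality with the two solutions exchanged:

$$\sum_a\nu_a\,\mathbb E\big[(X_a-X_a')(c_aX_a-c_a'X_a')\big]\ \ge\ \sum_a\nu_a(\tau_a-\tau_a')(\tau_a\chi_a-\tau_a'\chi_a').$$

By (8), the right side equals $\sum_a\nu_a\mathbb E[(X_a-X_a')(\tau_a-\tau_a')Z]$. Substituting the definition of $H_a$ and using the equation for $m$, we find

$$\sum_a\nu_a\,\mathbb E\big[(X_a-X_a')(H_a-H_a')\big]\ \le\ (m-m')\sum_a\nu_a\,\mathbb E[Y_a(X_a-X_a')]=-\lambda(m-m')^2 .$$

But $X_a=p_a(H_a)$ with $p_a$ strictly increasing, so each product on the left is non-negative and vanishes only when $H_a=H_a'$. Hence $m=m'$, $H_a=H_a'$ and $X_a=X_a'$. ∎

The remaining parameters are then determined as well. The $X_a$ fix the $\tau_a$, and fix $\chi_a$ whenever $\tau_a>0$. Since $X_s<0$, we have $\tau_r>0$, hence $\mathbb EX_r^2>0$ and every $\tau_s>0$. Also $\tau_i>0$ unless every $\Delta_s$ vanishes. In that case $\chi_i$ affects no equation, and we set $\chi_i=1/\lambda$.

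With this convention the solution is unique. By integration by parts, its third equation can be written as $\chi_a=\mathbb E\,\phi_a'(mY_a+\tau_aZ)$ for every $a$.

All subsequential limits therefore agree. By Lemma 2 and exchangeability, along the full sequence and in probability,

$$(R,Q_r,Q_i)\to\big(\sqrt\rho\,m,\ \ m^2+\rho\,\mathbb EX_r^2,\ \ (1-\rho)\,\mathbb EX_i^2\big),\tag{9}$$

$$\frac{\mathcal L(W)}N\to\sum_s\alpha_s\mathbb E\,\ell(H_s)+\frac\lambda2(Q_r+Q_i)-\kappa\Big(m\tilde m+\sum_{b=r,i}\nu_b\tilde w_b\,\mathbb EX_b\Big),\tag{10}$$

where $Q_r,Q_i$ in (10) denote the limits in (9).

### B.5 Free entropy and generalisation error

It remains to translate (8)–(10) into the notation of (2). From now on $b$ ranges over $\{r,i\}$.

At any point in the domain of $\Phi$, define $m,\tau_s,c_s$ by (3), define $X_s,H_s$ by (7), and let $\chi_s=\mathbb E[ZX_s]/\tau_s>0$. The minimum in $g_E$ is attained at $z=H_s$. Its partial derivatives are therefore

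$$\partial_{c_s}g_E=\tfrac12\mathbb EX_s^2,\qquad\partial_{\tau_s^2}\,g_E=-\tfrac12\chi_s,\qquad\partial_mg_E=-\mathbb E[|\xi|X_s].$$

Stationarity of $\Phi$ in $\delta Q_b$, $Q_b$, $\hat Q_b$, $\hat R$, $R$ and $\delta\hat Q_b$, in this order, is equivalent to

$$\hat Q_b=\sum_sV_{bs}\alpha_s\mathbb EX_s^2,\qquad \delta\hat Q_b=\sum_sV_{bs}\alpha_s\chi_s,\qquad \delta Q_b=\frac{\nu_b}{\lambda+\delta\hat Q_b},\tag{11}$$

$$(\lambda+\delta\hat Q_r)R=\rho\hat R+\kappa\tilde R,\qquad \rho\hat R=\delta\hat Q_r\,R-\sqrt\rho\sum_s\alpha_s\mathbb E[|\xi|X_s],\tag{12}$$

$$Q_b=\mathbf 1_{b=r}\,m^2+\nu_b\,\frac{\hat Q_b+\kappa^2\tilde w_b^2}{(\lambda+\delta\hat Q_b)^2}.\tag{13}$$

Identify

$$\hat Q_b=\tau_b^2,\qquad\delta\hat Q_b=c_b,\qquad\delta Q_b=\nu_b\chi_b,$$

and note that (7) gives $X_b=(\tau_bZ+\kappa\tilde w_b)/(\lambda+c_b)$. The two systems then match as follows.

- Equations (11) are the equations of (8) for the weight types.
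- Equations (12) determine $\hat R$ and, after eliminating it, give the equation for $m$.
- Equation (13) gives the values of $Q_b$ in (9), and turns (3) into the equations of (8) for $\tau_s$ and $c_s$.

The solution of (8) lies in the domain of $\Phi$, because $\tau_s>0$, $c_s\ge\rho/(\lambda+c_r)>0$ and $c_b\ge0$. So $\Phi$ has exactly one stationary point, and its overlaps are the limits in (9).

At this point,

$$g_S=\frac12\sum_b(\lambda+\delta\hat Q_b)Q_b,\qquad \sum_s\alpha_sg_E(\Delta_s)=-\sum_s\alpha_s\mathbb E\,\ell(H_s)-\frac12\sum_b\hat Q_b\,\delta Q_b .$$

Equations (11)–(13) also give

$$\sum_b(\lambda+\delta\hat Q_b)Q_b=\hat RR+\sum_b\hat Q_b\,\delta Q_b+\kappa\Big(m\tilde m+\sum_b\nu_b\tilde w_b\,\mathbb EX_b\Big).$$

Substituting these three identities into (2) shows that $\Phi$ equals minus the right side of (10).

By induction on the stage, the bound $|W|\le C\sqrt N$ of Lemma 2 holds for all realisations of all the data. Thus $\min\mathcal L/N$ is bounded, and it converges in mean as well. Finally, the limit of $Q_r$ is positive, so (1) is continuous at the limiting overlaps and the test accuracy converges. The convergence (9) supplies the hypothesis for the next stage, which completes the induction and the proof of Theorem 2. ∎
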